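# The Exact Exponent of Super-Efficiency for Filtration of Many Mediators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Filtration sets an estimated mediation effect to zero when a preliminary test finds no evidence for it. With one mediator, if the mean squared error (MSE) relative to the product estimator tends to zero at a null point, then the MSE-ratio is unbounded elsewhere. We determine how far filtration can go with $m$ mediators, for independent normal coefficient estimators with known variances and total squared error. Among all estimators whose MSE-ratio never exceeds a fixed $M\ge1$, we study the least ratio at a point where all $m$ mediation effects vanish. It tends to zero exactly when the largest share of the total variance carried by one mediator tends to zero. In that case we find the exact first-order asymptotics of its logarithm, for arbitrary nuisance coefficients. When all coefficients are zero, the least ratio is $\exp\{-(1+o(1))\sqrt{Mm}\}$. A single estimator, which filters on the sum of the squared products, attains the exponent up to any prescribed relative error throughout this part of the null space. For $M=1$ and large $m$, it is also better than the product estimator at every parameter point. Rules in the same class that treat each mediator separately have MSE-ratio bounded away from zero on the null space.

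## 1 Introduction

Mediation analysis asks how much of the effect of an exposure on an outcome passes through an intermediate variable. In the linear model this indirect effect is a product $\gamma\beta$, where $\gamma$ links the exposure to the mediator and $\beta$ links the mediator to the outcome. Genome-wide studies examine very many candidate mediators, and most of their indirect effects are expected to vanish (Barfield et al., 2017; Huang, 2019).

A product vanishes in three ways. Both coefficients are zero in Case (00), and exactly one is zero in Cases (01) and (10). Standard procedures behave differently in these cases. This has led to two-stage tests (Djordjilović et al., 2020) and to tests with minimax properties (Miles and Chambaz, 2021; Liu and Lin, 2026).

Leibovici and Goldberg (2021) observed that a two-stage test corresponds to a shrinkage estimator. It equals zero when the hypothesis is filtered, and otherwise equals the product of the estimated coefficients. Their Theorem 5.2 classifies the limit of its MSE relative to the product estimator. A filter can be *much more efficient*, meaning that this ratio tends to zero. As with Hodges' estimator (Le Cam, 1953; Leeb and Pötscher, 2008), it is then much less efficient along other parameter sequences. Their comparison concerns one mediator at a time. It leaves open how small the ratio can be when many mediators are analyzed together and no loss, or only a bounded loss, is accepted elsewhere.

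The closest results on this question concern linear parameters. Bickel (1983) studied the price of doing well at a point for a normal mean. Brown and Low (1996) gave a general two-point inequality for such problems, and Cai et al. (2007) studied related trade-offs in function estimation. For a vector of means, positive-part estimators vanish on a ball and still improve on the usual estimator (James and Stein, 1961; Baranchik, 1970). The permissible shrinkage is governed by an effective dimension (Bock, 1975). These results do not determine the answer for products. The variance of a product is unknown and unbounded, its gradient vanishes in Case (00), and the set on which we want to do well is an unbounded union of subspaces. Bei and Navjeevan (2026) prove, in fixed dimension, that regular estimation is impossible near such degenerate points. They also remark that standard estimators can be dominated there in local MSE, but do not quantify the gain.

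In this work we find the exponent of the best possible gain, in the independent normal model with known variances. We attach a rate $I_M(\theta)$ to each point $\theta$ at which all the indirect effects vanish. Provided that no mediator carries a sizable share of the total variance, we prove two matching statements.

- Every estimator whose MSE-ratio is at most $M$ everywhere has ratio at least $e^{-(1+\varepsilon)I_M(\theta)}$ at $\theta$.
- One such estimator, which does not depend on $\theta$, has ratio at most $e^{-(1-\varepsilon)I_M(\theta)}$.

The case $M=1$ is included, so filtration can be much more efficient without being less efficient anywhere. To our knowledge, neither the exponent nor its order was previously known.

The paper proceeds as follows. Section 2 describes the model and the rate. Section 3 gives the lower bounds. Section 4 constructs the estimator and compares filtration statistics. Section 5 evaluates the rate between Cases (00) and (10). The longer proofs are in the Appendix.

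## 2 Estimating Many Mediation Effects

### 2.1 Definitions and Assumptions

We use the normal model of Leibovici and Goldberg (2021, Sections 4.1 and 6). For $i=1,\dots,m$, the estimators $\bar\gamma_i\sim N(\gamma_i,\sigma_\gamma^2/n)$ and $\bar\beta_i\sim N(\beta_i,\sigma_\beta^2/n)$ are all independent, and the variances are known. After standardization we observe
$$X_i\sim N(a_i,1),\qquad Y_i\sim N(b_i,1),$$
where $a_i=\sqrt n\,\gamma_i/\sigma_\gamma$ and $b_i=\sqrt n\,\beta_i/\sigma_\beta$. The parameter $\theta=(a_i,b_i)_{i\le m}$ ranges over all of $\mathbb R^{2m}$. Fixed coefficients and local sequences of every rate are therefore covered.

The target is $\psi=(a_ib_i)_{i\le m}$, a known multiple of the vector of indirect effects. The product estimator $T=(X_iY_i)_{i\le m}$ is unbiased, and
$$v_i=\operatorname{var}(T_i)=1+a_i^2+b_i^2,\qquad V=V(\theta)=\sum_i v_i=m+\|\theta\|^2 .$$

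**Definition 2.1.** The *MSE-ratio* of an estimator $\delta:\mathbb R^{2m}\to\mathbb R^m$ is
$$r(\theta,\delta)=\frac{E_\theta\|\delta-\psi\|^2}{V(\theta)} .$$
For $M\ge1$, let $\mathcal D_m(M)$ be the class of estimators with $r(\theta,\delta)\le M$ for all $\theta\in\mathbb R^{2m}$, and let
$$\rho_M(\theta)=\inf_{\delta\in\mathcal D_m(M)}r(\theta,\delta).$$

The estimator in this infimum may be tailored to $\theta$. Thus $\rho_M(\theta)$ is the benchmark of an oracle that knows where efficiency is wanted but must respect the bound $M$ everywhere.

### 2.2 The Rate of Super-Efficiency

The null space is $\Theta_0=\{\theta:\psi=0\}$. Each mediator may be in any of the three cases. For $\theta\in\Theta_0$, let $h_i=(a_i^2+b_i^2)^{1/2}$ be the size of the $i$-th nuisance coefficient, and put
$$h=\max_ih_i,\qquad w=\max\{h^2,\sqrt V\},\qquad d=d(\theta)=V/w .$$
We call $d$ the *effective dimension*. Since $m+h^2\le V\le m(1+h^2)$, we have
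$$1\le d\le\min\{\sqrt V,\,2m\}.$$
Along a sequence of null points, $d\to\infty$ if and only if $\max_iv_i/V\to0$. Here and below, $m$ may vary along a sequence, while $M$ is fixed.

Let $k(\tau)=\frac12\{\tau-\log(1+\tau)\}$, the Kullback–Leibler divergence of $N(0,1+\tau)$ from $N(0,1)$. For $t>0$, define
$$I(t)=\min\Big\{\tfrac12(x^2+y^2)+\sum_ik(\tau_i)\ :\ x,y,\tau_i\ge0,\ \ (h+x)^2y^2+\sum_ih_i^2\tau_i\ge t\Big\}. \tag{2.1}$$
The minimum exists because the objective is continuous and coercive. Our rate is
$$I_M=I_M(\theta)=I(MV).$$

The formula can be read as follows. An estimator in $\mathcal D_m(M)$ cannot keep reporting zero once $\|\psi\|^2$ exceeds $MV$, and there are two ways to create that much signal. One mediator can move from $(h,0)$ to $(h+x,y)$. Alternatively, the zero coefficients of many mediators can be replaced by random values with variances $\tau_i$. The rate is the information cost of the cheapest combination. At the origin only the first way is available, and
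$$I_M(0)=\sqrt{Mm}.$$

**Lemma 2.2.** *For every $\theta\in\Theta_0$, $t>0$ and $c\ge1$,*
$$I(t)\le I(ct)\le c^2I(t),\qquad d/32\le I_M\le Md .$$

Exchanging $X_i$ and $Y_i$, or changing both of their signs, leaves the problem unchanged. In proofs concerning a null point we therefore assume that $(a_i,b_i)=(h_i,0)$ and $h_1=h$.

## 3 Limits of Filtration

### 3.1 Filtering Each Mediator Separately

We begin with a form of the two-point argument of Brown and Low (1996).

**Lemma 3.1.** *Let $\delta\in\mathcal D_m(M)$, and let $\theta'$ satisfy*
$$\|\psi(\theta')\|^2\ge4MV(\theta'). \tag{3.1}$$
*Then $\|E_{\theta'}\delta\|^2\ge MV(\theta')$ and $P_{\theta'}(\delta=0)\le1/4$. Moreover, for any $\theta$,*
$$(E_{\theta'}\delta_i)^2\le e^{\Delta_i^2}E_\theta\delta_i^2,$$
*where $\Delta_i$ is the distance between $\theta$ and $\theta'$ in the coordinates on which $\delta_i$ depends.*

*Proof.* The bias at $\theta'$ has norm at most $\sqrt{MV(\theta')}$, which gives the first claim. The second follows from $\|\psi(\theta')\|^2P_{\theta'}(\delta=0)\le MV(\theta')$. The third is the Cauchy–Schwarz inequality, since the relevant likelihood ratio has second moment $e^{\Delta_i^2}$. ∎

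The shrinkage estimators of Leibovici and Goldberg (2021) use only the data of the mediator being estimated. No choice of statistic or threshold makes such a rule much more efficient on $\Theta_0$ at a bounded price.

**Proposition 3.2.** *Let $\delta\in\mathcal D_m(M)$, and suppose that each $\delta_i$ depends only on $(X_i,Y_i)$. Then $r(\theta,\delta)\ge e^{-24M}$ for every $m$ and every $\theta\in\Theta_0$.*

*Proof.* Let $x=\sqrt{12M}$, and let $\theta'$ have pairs $(h_i+x,x)$. Then $v_i(\theta')\le3(h_i+x)^2$ and $\psi_i(\theta')^2=12M(h_i+x)^2$, so (3.1) holds. By Lemma 3.1,
$$V(\theta)\le MV(\theta')\le e^{2x^2}E_\theta\|\delta\|^2 .\qquad∎$$

### 3.2 A Bound for All Estimators

The next theorem places no restriction on the form of the estimator.

**Theorem 3.3.** *Fix $M\ge1$.*

*i. For every $m$, every $\delta\in\mathcal D_m(M)$ and every $\theta\in\Theta_0$,*
$$r(\theta,\delta)\ge e^{-48Md(\theta)} .$$

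*ii. For every $\varepsilon>0$ there is $d_0=d_0(M,\varepsilon)$ such that, for every $m$, every $\delta\in\mathcal D_m(M)$ and every $\theta\in\Theta_0$ with $d(\theta)\ge d_0$,*
$$r(\theta,\delta)\ge e^{-(1+\varepsilon)I_M(\theta)} .$$

Since $d\le2m$, part i shows that the Hodges phenomenon is unavoidable for any fixed number of mediators. It also persists for growing $m$ when one mediator carries a fixed share of the variance. Part ii uses a change of measure in the manner of Bahadur (1960), applied to a prior built from the minimizer of (2.1).

## 4 Pooled Filtration

### 4.1 The Estimator

Let $R_i=X_i^2+Y_i^2$, and define
$$S=\sum_iT_i^2,\qquad N=\sum_iR_i-m,\qquad U=\sum_iR_i^2 .$$
Then $EN=V$ and $ES=V+\|\psi\|^2$. The discussion after (2.1) suggests filtering all the mediators when $S/N$ is below a threshold slightly smaller than $1+M$. We use $U$ to switch the filter off when a few mediators dominate the variance.

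Fix $0<\varepsilon<1$, and put $\eta=\varepsilon/15$ and $s_0=1+M-4\eta$. Let $\chi:\mathbb R\to[0,1]$ be a fixed smooth function, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Define $f(s)=1$ for $0\le s\le s_0$, and
$$f(s)=\chi\Big(\frac{s-s_0}{\eta}\Big)+\Big\{1-\chi\Big(\frac{s-s_0}{\eta}\Big)\Big\}s^{-2},\qquad s>s_0 .$$
The function $f$ is smooth with values in $(0,1]$, and $(1+s)^2f(s)$ is bounded. For some finite $c_f=c_f(M,\eta)$,
$$sf(s)\le1+M-3\eta,\qquad s|f'(s)|+s^2|f''(s)|\le c_ff(s). \tag{4.1}$$
With $\Lambda=96c_f^2/\eta^2$, let
$$W=\frac{\Lambda U+m^2}{N^2},\qquad \varphi=\chi(W-5)^4\,f(S/N)$$
when $N>0$, and let $\varphi=0$ otherwise. The *pooled filtration estimator* is
$$\delta^*=(1-\varphi)(T-g),\qquad g_i=\frac1m\cdot\frac1{10+5(X_i-Y_i)^2}. \tag{4.2}$$
It equals zero on the filtering event
$$\mathcal A=\{N>0,\ W\le5,\ S\le s_0N\}.$$

The factor $1-\varphi$ is a smooth relative of the positive-part James–Stein factor, and we analyze it by integration by parts (Stein, 1981). Switching it off can add $O(1/V)$ to the risk. The small term $g$ pays for this, which is what allows $M=1$. That term adapts a classical correction for estimating a squared normal mean (see Neff and Strawderman, 1976).

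### 4.2 Attaining the Bound

**Theorem 4.1.** *Fix $M\ge1$ and $0<\varepsilon<1$. There are $m_0$ and $d_0$, depending only on $M$ and $\varepsilon$, such that the following hold.*

*i. If $m\ge m_0$, then $r(\theta,\delta^*)<M$ for every $\theta\in\mathbb R^{2m}$.*

*ii. If $\theta\in\Theta_0$ and $d(\theta)\ge d_0$, then both $r(\theta,\delta^*)$ and $P_\theta(\mathcal A^c)$ are at most $e^{-(1-\varepsilon)I_M(\theta)}$.*

Since $d\le2m$, the condition $m\ge m_0$ holds automatically when $d$ is large. Lemma 2.2 and Theorems 3.3 and 4.1 now give our main conclusion.

**Corollary 4.2.** *Fix $M\ge1$. Along any sequence of points of $\Theta_0$, we have $\rho_M(\theta)\to0$ if and only if $\max_iv_i/V\to0$. In that case*
$$\log\rho_M(\theta)=-(1+o(1))\,I_M(\theta).$$
*In particular, $\rho_M(0)=\exp\{-(1+o(1))\sqrt{Mm}\}$ as $m\to\infty$.*

The estimator (4.2) uses neither the case of each mediator nor the nuisance coefficients. Knowing them would therefore not improve the first-order exponent.

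The improvement is not confined to the exact null. The next result recovers the limit $K^2$ found for one mediator by Leibovici and Goldberg (2021, Theorem 5.2 and its proof), now for an estimator with bounded MSE-ratio.

**Proposition 4.3.** *Along any sequence of parameter points with $\max_iv_i/V\to0$ and $\|\psi\|^2/V\to K^2<M-4\eta$, we have $P_\theta(\mathcal A)\to1$ and $r(\theta,\delta^*)\to K^2$.*

### 4.3 Other Filtration Statistics

Leibovici and Goldberg (2021) compare three filtration statistics by simulation: the product, the squared norm, and the minimal $p$-value of Djordjilović et al. (2020). By Theorem 4.1, the pooled product fails to filter at the origin with probability at most $e^{-(1-\varepsilon)\sqrt{Mm}}$ for large $m$. The pooled versions of the other two cannot approach this, whatever estimator is used when filtering does not occur.

**Proposition 4.4.** *Let $\delta\in\mathcal D_m(M)$ vanish on an event $\mathcal F$.*

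*i. If $\mathcal F=\{\sum_iR_i\le c\}$, then $P_0(\mathcal F^c)\ge\frac9{16}e^{-576M^2}$.*

*ii. If $\mathcal F=\{\max_i\max(|X_i|,|Y_i|)\le c\}$, then $P_0(\mathcal F^c)\ge e^{-C\sqrt{\log 3m}}$, where $C$ depends only on $M$.*

The statistic in part i is the likelihood-ratio statistic for $\theta=0$. With a bounded MSE-ratio, it cannot even filter with probability tending to one.

## 5 Case Study: From Case (00) to Case (10)

The rate simplifies when one of the two mechanisms in (2.1) prevails.

**Proposition 5.1.** *Consider a sequence of null points with $d\to\infty$.*

*i. If $\sum_ih_i^4=o(wV)$, then*
$$I_M\sim J:=\frac12\inf_{x>0}\Big\{x^2+\frac{MV}{(h+x)^2}\Big\}.$$
*The condition holds if $h=o(V^{1/4})$ or if $\sum_ih_i^2=o(m)$. Moreover, $J\sim\sqrt{MV}$ if $h/V^{1/4}\to0$, and $J\sim MV/(2h^2)$ if $h/V^{1/4}\to\infty$.*

*ii. If $l$ of the $h_i$ equal $h$, the others are zero, and $h^2/m\to\infty$, then $I_M\sim l\,k(M)$.*

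Table 5.1 lists some consequences as $m\to\infty$. In its last two rows $n\to\infty$ as well, and $\sigma_\gamma=1$. There, a fixed proportion $\pi>0$ of the mediators is in Case (10) with a fixed coefficient $\gamma\ne0$, and the rest are in Case (00).

| Null configuration | First-order value of $-\log\rho_M(\theta)$ |
|---|---|
| $\sum h_i^2=o(m)$ and $h/m^{1/4}\to0$ | $\sqrt{Mm}$ |
| $\sum h_i^2=o(m)$ and $h/m^{1/4}\to\alpha\in(0,\infty)$ | $\frac{\sqrt m}2\inf_{x>0}\{x^2+M/(\alpha+x)^2\}$ |
| $\sum h_i^2=o(m)$ and $h/m^{1/4}\to\infty$ | $Mm/(2h^2)$ |
| Proportion $\pi$ in Case (10), $n=o(m)$ | $\sqrt{\pi M\gamma^2mn}$ |
| Proportion $\pi$ in Case (10), $m=o(n)$ | $\frac{\pi m}2\{M-\log(1+M)\}$ |

*Table 5.1: The exponent of super-efficiency.*

In the last row the problem is effectively linear, and the exponent is the chi-square tail exponent familiar from normal means. In the other rows it is set by a single mediator. This is analogous to the one-large-summand behavior of sums with stretched exponential tails (Nagaev, 1969).

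**Example 5.2.** Suppose that one mediator is in Case (10) with a fixed coefficient, and all the others are in Case (00). When $n=o(\sqrt m)$, the exponent is the same as at the origin. A vanishing MSE-ratio at a bounded price is possible if and only if $n=o(m)$. One nuisance effect is thus enough to change the answer.

## 6 Concluding Remarks

We determined the exponent of super-efficiency on the composite null space of the mediation problem, for every fixed bound on the worst-case MSE-ratio. Separate filters achieve no positive exponent, while a pooled product filter achieves the best one up to any prescribed relative error.

The results concern total squared error in the independent normal model. They make no claim about the risk of an individual mediator or about the FWER of a subsequent test. The constants $m_0$ and $d_0$ produced by the proof are large, so (4.2) identifies the limit and is not tuned for practice. Dependent mediators and estimated variances are not treated here.

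## Appendix: Proofs

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $M$ and $\eta$ and may change between occurrences. To prove a statement for all $d\ge d_0$, it suffices to prove that it holds eventually along every sequence with $d\to\infty$. Along such a sequence $V\ge d^2\to\infty$.

### The rate

Maximizing $\mu\tau-k(\tau)$ over $\tau\ge0$ gives $-\mu-\frac12\log(1-2\mu)$, which is at most $\mu^2/(1-2\mu)$. Hence
$$k(\tau)\ge\mu\tau-\frac{\mu^2}{1-2\mu},\qquad \tau\ge0,\quad 0\le\mu<\tfrac12. \tag{A.1}$$

*Proof of Lemma 2.2.* Monotonicity is clear. Since $k'(\tau)=\tau/\{2(1+\tau)\}$, we have $k(c\tau)\le c^2k(\tau)$ for $c\ge1$. Replacing $(x,y,\tau)$ by $(x,\sqrt c\,y,c\tau)$ in (2.1) gives $I(ct)\le c^2I(t)$.

Take $\tau=0$, with either $x=y=t^{1/4}$ or, when $h>0$, with $x=0$ and $y=\sqrt t/h$. This gives $I(t)\le\min\{\sqrt t,\ t/(2h^2)\}$, and so $I_M\le Md$.

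For the lower bound, one of the two terms in the constraint is at least $V/2$. If it is the first, then $j=(x^2+y^2)/2$ satisfies
$$V/2\le2h^2y^2+2x^2y^2\le4h^2j+2j^2,$$
which forces $j\ge d/16$. If it is the second, apply (A.1) with $\mu=h_i^2/(8w)$. Since $\sum h_i^4\le wV$,
$$\sum_ik(\tau_i)\ge\frac V{16w}-\frac{2wV}{64w^2}=\frac d{32}.\qquad∎$$

### The lower bound

*Proof of Theorem 3.3, part i.* Let $x=\sqrt{24Md}$, and obtain $\theta'$ from $\theta$ by replacing the first pair with $(h+x,x)$. Then
$$V\le V(\theta')\le2V+3x^2,\qquad \|\psi(\theta')\|^2\ge h^2x^2+x^4 .$$
The last quantity is at least $24MV$, whichever of $V/h^2$ and $\sqrt V$ equals $d$. It is also at least $24Mx^2$, since $d\ge1$. Averaging these two bounds gives (3.1). Lemma 3.1 now yields $V\le e^{2x^2}E_\theta\|\delta\|^2$. ∎

*Proof of Theorem 3.3, part ii.* Consider a sequence of null points with $d\to\infty$, together with estimators $\delta\in\mathcal D_m(M)$. In this proof $\eta>0$ is an arbitrary fixed number. Put $t=(1+4\eta)^2MV$, and let $(x,y,\tau)$ attain $I(t)$. By Lemma 2.2,
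$$I(t)\le(1+4\eta)^4I_M=O(d).$$

*Step 1: the prior.* Choose $L=L(\eta)$ such that $\tau/2\le(1+\eta)k(\tau)$ for $\tau>L$. Let $G=\{i\ge2:\tau_i\le L\}$. On $[0,L]$ we have $k(\tau)\ge\tau^2/\{4(1+L)\}$. Therefore
$$\sum_{i\in G}\tau_i^2=O(d),\qquad D:=x^2+y^2+\sum_{i\notin G}\tau_i=O(d). \tag{A.2}$$
With independent standard normal variables $\zeta_i$, define a random parameter $\theta'$ by
$$\theta_i'=\begin{cases}\big(h+x,\sqrt{y^2+\tau_1}\big),&i=1,\\ (h_i,\sqrt{\tau_i}\,\zeta_i),&i\in G,\\ (h_i,\sqrt{\tau_i}),&\text{otherwise.}\end{cases}$$

Under this prior, $\|\psi(\theta')\|^2$ has mean at least $t$. Its variance is
$$2\sum_{i\in G}h_i^4\tau_i^2=O(w^2d)=O(V^2/d).$$
The difference $V(\theta')-V$ is nonnegative, and its mean is $2hx+D+\sum_{i\in G}\tau_i$. By (A.2), the Cauchy–Schwarz inequality and $h^2,m\le V$, this mean is $O(\sqrt{Vd})=o(V)$. Hence, with prior probability tending to one,
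$$\|\psi(\theta')\|\ge(1+3\eta)\sqrt{MV},\qquad V(\theta')\le(1+\eta)^2V. \tag{A.3}$$

*Step 2: the estimator is often large under the mixture.* Let $\mathcal E=\{\|\delta\|\ge\eta\sqrt{MV}\}$. If $\theta'$ satisfies (A.3), then by Markov's inequality
$$P_{\theta'}(\mathcal E^c)\le P_{\theta'}\Big(\|\delta-\psi(\theta')\|>(1+2\eta)\sqrt{MV}\Big)\le\frac{(1+\eta)^2}{(1+2\eta)^2}<1 .$$
Let $Q$ be the marginal law of the data under the prior. It follows that $Q(\mathcal E)\ge c>0$ eventually.

*Step 3: change of measure.* Under $Q$ the observations are independent and normal. For $i\in G$, the variable $Y_i$ has law $N(0,1+\tau_i)$. The remaining coordinates have unit variance, and their mean vector differs from that under $P_\theta$ by a vector of squared length $D$. Thus $\ell=\log(dQ/dP_\theta)$ satisfies
$$E_Q\ell=\frac D2+\sum_{i\in G}k(\tau_i)\le(1+\eta)I(t)+\frac L2,\qquad \operatorname{var}_Q(\ell)=D+\frac12\sum_{i\in G}\tau_i^2=O(d).$$
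The term $L/2$ accounts for $i=1$. By Chebyshev's inequality, $\ell\le(1+\eta)I(t)+d^{3/4}$ with $Q$-probability tending to one. So eventually
$$P_\theta(\mathcal E)=E_Q\big[e^{-\ell}\mathbf 1_{\mathcal E}\big]\ge\frac c2\exp\{-(1+\eta)I(t)-d^{3/4}\}.$$

Finally, $r(\theta,\delta)\ge\eta^2MP_\theta(\mathcal E)$ and $I_M\ge d/32$. Hence
$$\limsup\frac{-\log r(\theta,\delta)}{I_M}\le(1+\eta)(1+4\eta)^4 .$$
Letting $\eta\downarrow0$ completes the proof. ∎

### The worst-case risk of the pooled estimator

Write $\mathbf 1_*$ for the indicator of $\{N\ge m/3\}$. The next three lemmas hold for all $m$ and all $\theta\in\mathbb R^{2m}$.

**Lemma A.1.** *For $z>0$, we have $P(N\le V-z)\le e^{-z^2/(8V)}$. For $p\ge1$, with $C_p$ depending only on $p$,*
$$E[N^{-p}\mathbf 1_*]\le C_pV^{-p},\qquad E\|T-\psi\|^{2p}\le C_pV^p,\qquad E[\varphi N]\le V+C/V .$$

*Proof.* For $Z\sim N(\nu,1)$ and $\lambda\ge0$,
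$$\log Ee^{-\lambda(Z^2-1-\nu^2)}=\lambda-\tfrac12\log(1+2\lambda)+\frac{2\lambda^2\nu^2}{1+2\lambda}\le\lambda^2(1+2\nu^2).$$
Summing over the $2m$ coordinates gives $Ee^{-\lambda(N-V)}\le e^{2\lambda^2V}$, and the tail bound follows.

Splitting at $N=V/2$ gives $E[N^{-p}\mathbf 1_*]\le(2/V)^p+3^pe^{-V/32}$, which proves the first moment bound.

Expanding $X_iY_i$ around $(a_i,b_i)$ shows that the $L^p$ norm of $(T_i-\psi_i)^2$ is at most $C_pv_i$. The second bound follows from Minkowski's inequality.

For the third, note that $\varphi N\le N_+$. The tail bound gives
$$EN_+-V=\int_0^\infty P(N\le-z)\,dz\le4e^{-V/8}.\qquad∎$$

**Lemma A.2.** $E\|(1-\varphi)T-\psi\|^2\le V+(M-1-\eta)E[\varphi N]+C/V$.

*Proof.* Let $q$ be a smooth function that has polynomial growth together with its derivatives. Gaussian integration by parts gives $a_iEq=E[(X_i-\partial_{x_i})q]$, and similarly for $b_i$. Applying both identities,
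$$E[(T_i-\psi_i)q]=E[\mathcal L_iq],\qquad \mathcal L_i=x_i\partial_{y_i}+y_i\partial_{x_i}-\partial_{x_i}\partial_{y_i}.$$

The function $\varphi$ and its derivatives vanish outside $\{N>0,\ W\le6\}$. On this set,
$$N\ge m/3,\qquad \sum_iR_i\le4N,\qquad \max_iR_i\le\sqrt{6/\Lambda}\,N=\frac{\eta N}{4c_f}. \tag{A.4}$$
In particular, $\varphi$ is smooth and its derivatives have polynomial growth. Therefore
$$E\|(1-\varphi)T-\psi\|^2-V=E\,\Xi,\qquad \Xi=\varphi^2S-2\sum_i\mathcal L_i(\varphi T_i).$$

Regard $\varphi$ as a function $F(S,R_1,\dots,R_m)$. Denote its partial derivatives in $S$ and $R_i$ by the subscripts $S$ and $i$. The chain rule gives
$$\partial_{x_i}\varphi=2T_iY_iF_S+2X_iF_i,\qquad \partial_{y_i}\varphi=2T_iX_iF_S+2Y_iF_i,$$
$$\partial_{x_i}\partial_{y_i}\varphi=4T_i\big(F_S+T_i^2F_{SS}+R_iF_{Si}+F_{ii}\big).$$
Consequently
$$\mathcal L_i(\varphi T_i)=(R_i-1)\varphi+2T_i^2R_iF_S+e_i,$$
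where
$$e_i=(4T_i^2-2R_i)F_i-8T_i^2F_S-4T_i^4F_{SS}-4T_i^2R_iF_{Si}-4T_i^2F_{ii}.$$

We bound these terms on $\{N>0,\ W\le6\}$. There, by (A.4),
$$\Big|\frac{\partial W}{\partial R_i}\Big|=\Big|\frac{2\Lambda R_i}{N^2}-\frac{2W}N\Big|\le\frac CN,\qquad 
\Big|\frac{\partial^2W}{\partial R_i^2}\Big|=\Big|\frac{2\Lambda+6W}{N^2}-\frac{8\Lambda R_i}{N^3}\Big|\le\frac C{N^2}.$$
Write $s=S/N$, $f=f(s)$ and $\chi=\chi(W-5)$. For fixed $S$, the first two derivatives of $s$ in $R_i$ are $-s/N$ and $2s/N^2$. The first two derivatives of $\chi^4$ in $W$ are bounded by $C\chi^2$. Together with (4.1), this gives
$$N|F_i|+N^2|F_{ii}|+S|F_S|+S^2|F_{SS}|+NS|F_{Si}|\le C\chi^2f .$$
Using (A.4) and $\sum T_i^4\le S^2$, and then the inequality between arithmetic and geometric means, we obtain
$$2\sum_i|e_i|\le C(1+s)\chi^2f\le\eta N\chi^4f+\frac{C(1+s)^2f}{N}\le\eta\varphi N+\frac CN .$$

The other terms are controlled by (4.1) and (A.4):
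$$\varphi^2S\le(1+M-3\eta)\varphi N,\qquad 4|F_S|\sum_iT_i^2R_i\le4c_f\,\varphi\max_iR_i\le\eta\varphi N .$$
Since $\sum(R_i-1)=N$, we conclude that
$$\Xi\le(M-1-\eta)\varphi N+C\,\mathbf 1_*/N$$
everywhere. Taking expectations and applying Lemma A.1 completes the proof. ∎

**Lemma A.3.** $E\big[\|g\|^2-2\langle g,T-\psi\rangle\big]\le-m/(200V)$.

*Proof.* Fix $i$. The variables $Z=(X_i-Y_i)/\sqrt2$ and $Z'=(X_i+Y_i)/\sqrt2$ are independent, and $T_i=(Z'^2-Z^2)/2$. Put
$$\nu=EZ,\qquad H=1+Z^2,\qquad p=EH=2+\nu^2,\qquad \Gamma=pE[1/H]-1 .$$
Then $\tilde g:=mg_i=1/(10H)$, and
$$2E[\tilde g\,(T_i-\psi_i)]=-\operatorname{cov}(\tilde g,H)=\frac\Gamma{10},\qquad E\tilde g^2\le\frac{E[1/H]}{100}=\frac{1+\Gamma}{100p}.$$

The variance of $H$ is $\sigma^2=2+4\nu^2\ge p$, and its third central moment is $8+24\nu^2\le6\sigma^2$. Hence
$$E[(H-p)^2H]\le(6+p)\sigma^2\le4p\sigma^2 .$$
By the Cauchy–Schwarz inequality,
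$$p\Gamma=E\frac{(H-p)^2}H\ge\frac{\sigma^4}{E[(H-p)^2H]}\ge\frac14 .$$
Since $2\le p\le2v_i$, it follows that
$$E[\tilde g^2-2\tilde g(T_i-\psi_i)]\le\frac1{100p}-\Big(\frac1{10}-\frac1{200}\Big)\frac1{4p}\le-\frac1{100p}\le-\frac1{200v_i}.$$
Now $g_i=\tilde g/m$ and $g_i^2\le\tilde g^2/m$, so the $i$-th term of the lemma is at most $-1/(200mv_i)$. Sum over $i$ and use $\sum1/v_i\ge m^2/V$. ∎

*Proof of Theorem 4.1, part i.* Put $z=\|T-\psi\|+\|T\|$. Expanding the square, and using $0\le\varphi\le1$ and $\|g\|\le1/10$,
$$\begin{aligned}\|\delta^*-\psi\|^2&=\|(1-\varphi)T-\psi\|^2+(1-\varphi)^2\|g\|^2-2\langle g,T-\psi\rangle\\&\qquad+2\varphi\langle g,T-\psi\rangle+2\varphi(1-\varphi)\langle g,T\rangle\\&\le\|(1-\varphi)T-\psi\|^2+\big\{\|g\|^2-2\langle g,T-\psi\rangle\big\}+\varphi z .\end{aligned}$$
For $N>0$ we have $z\le\eta N+z^4/(\eta N)^3$. Also $z^4\le8\|T-\psi\|^4+8S^2$ and $\varphi S^2\le CN^2$. Hence
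$$\varphi z\le\eta\varphi N+C\,\mathbf 1_*\Big(\frac{\|T-\psi\|^4}{N^3}+\frac1N\Big).$$
By Lemma A.1 and the Cauchy–Schwarz inequality, the last term has expectation at most $C/V$. Combining Lemmas A.1–A.3,
$$E\|\delta^*-\psi\|^2\le V+(M-1)E[\varphi N]+\frac CV-\frac m{200V}\le MV+\frac{C'-m/200}V .$$
Here $C'$ depends only on $M$ and $\eta$, so any $m_0>200C'$ suffices. ∎

### The risk of the pooled estimator on the null space

**Lemma A.4.** *Fix $u>0$. Along any sequence of null points with $d\to\infty$, eventually*
$$P_\theta\big(S>(1+u+\eta)V\big)\le\frac2\eta\,e^{-(1-\eta)I(uV)}+e^{-cd^{5/4}} .$$

*Proof.* Write $X_i=h_i+\xi_i$, so that the $\xi_i$ and $Y_i$ are independent standard normal variables. Put $\kappa=d^{-1/4}$ and $z=\kappa\sqrt w$. Since $w\ge\sqrt V\ge d$,
$$\kappa w\ge z^2\ge V^{1/4}.$$
Let $B=\{i:|\xi_i|>z\}$ and $\omega_i=(2h_i\xi_i+\xi_i^2)\mathbf 1\{i\notin B\}$. Then $S=S_1+S_2+S_3$, where
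$$S_1=\sum_{i\notin B}h_i^2Y_i^2,\qquad S_2=\sum_{i\in B}X_i^2Y_i^2,\qquad S_3=\sum_i\omega_iY_i^2 .$$
We show that $S_3$ rarely exceeds $m+\eta V$, and then build a feasible point of (2.1) from $S_1$ and $S_2$.

*Step 1: the sum $S_3$.* We have $|\omega_i|\le3\kappa w$ and $E\omega_i^2\le4v_i$. By symmetry of $\xi_i$, also $E\omega_i\le1$. Let $\lambda=1/(12\kappa w)$, so that $|\lambda\omega_i|\le1/4$. Then
$$Ee^{\lambda\omega_iY_i^2}=E(1-2\lambda\omega_i)^{-1/2}\le1+\lambda+C\lambda^2v_i .$$
Since $\lambda\to0$ and $\lambda V=d^{5/4}/12$, eventually
$$P(S_3>m+\eta V)\le\exp(-\eta\lambda V+C\lambda^2V)\le e^{-cd^{5/4}} .$$

*Step 2: the sum $S_2$.* Define $x,y\ge0$ by $x^2=\sum_{i\in B}\xi_i^2$ and $y^2=\sum_{i\in B}Y_i^2$. Then $S_2\le(h+x)^2y^2$. Put $Z_2=(x^2+y^2)/2$. Integrating each pair $(\xi_i,Y_i)$ separately gives
$$Ee^{(1-\eta)Z_2}\le\Big(1+\frac2\eta e^{-\eta z^2/2}\Big)^m .$$
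The right side tends to one, because $m\le V$ and $z^2\ge V^{1/4}$.

*Step 3: the sum $S_1$.* If $h=0$, put $\tau=0$ and $Z_1=0$. Otherwise, for $0\le\mu<1/(2h^2)$, let
$$\tau_i(\mu)=\frac{2\mu h_i^2}{1-2\mu h_i^2}.$$
Both $\sum h_i^2\tau_i(\mu)$ and $\sum k(\tau_i(\mu))$ increase continuously and strictly from $0$ to $\infty$. Let $\tau$ be the random vector in this family for which
$$\sum_ih_i^2\tau_i=\Big(S_1-\sum_ih_i^2\Big)_+,$$
and put $Z_1=\sum k(\tau_i)$.

Given $q>0$, choose $\mu$ with $\sum k(\tau_i(\mu))=q$. The event $Z_1\ge q$ implies
$$\sum_{i=1}^m h_i^2Y_i^2\ge\sum_{i=1}^m h_i^2\{1+\tau_i(\mu)\}.$$
Apply Chernoff's bound with parameter $\mu$, and note that $\mu h_i^2\{1+\tau_i(\mu)\}=\tau_i(\mu)/2$. This gives
$$P(Z_1\ge q\mid\xi)\le\exp\sum_i\Big[\tfrac12\log\{1+\tau_i(\mu)\}-\tfrac12\tau_i(\mu)\Big]=e^{-q}.$$
Hence $E[e^{(1-\eta)Z_1}\mid\xi]\le1/\eta$.

*Step 4: conclusion.* Given $\xi$, the variables $Z_1$ and $Z_2$ depend on disjoint sets of the $Y_i$, so they are conditionally independent. Thus, eventually,
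$$Ee^{(1-\eta)(Z_1+Z_2)}\le2/\eta .$$
Suppose that $S>(1+u+\eta)V$ and $S_3\le m+\eta V$. Then $S_1+S_2>\sum h_i^2+uV$, and so
$$(h+x)^2y^2+\sum_ih_i^2\tau_i\ge uV .$$
By (2.1), this implies $Z_1+Z_2\ge I(uV)$. Markov's inequality and Step 1 complete the proof. ∎

*Proof of Theorem 4.1, part ii.* Consider a sequence of null points with $d\to\infty$. Put $\eta'=\eta/(1+M)$ and $u=M-6\eta$. The event $\mathcal A$ occurs whenever
$$N\ge(1-\eta')V,\qquad \Lambda U\le V^2/4,\qquad S\le(1+u+\eta)V .$$
Indeed, the first two conditions give $N\ge V/2\ge m/2$ and hence $W\le5$. The first also gives $s_0N\ge(s_0-\eta)V=(1+u+\eta)V$.

The first condition fails with probability at most $e^{-cV}$, by Lemma A.1.

For the second we use Gaussian concentration: a 1-Lipschitz function of a standard normal vector exceeds its mean by $z>0$ with probability at most $e^{-z^2/2}$ (Boucheron et al., 2013, Theorem 5.6). The function $U^{1/4}$ is a norm on $\mathbb R^{2m}$ dominated by the Euclidean norm, so it is 1-Lipschitz. Also
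$$EU\le C\sum_iv_i^2\le CwV=CV^2/d .$$
Thus $E[U^{1/4}]=o(\sqrt V)$, and the second condition eventually fails with probability at most $e^{-cV}$.

The third condition is covered by Lemma A.4. By Lemma 2.2, $I(uV)\ge(1-6\eta)^2I_M$ and $I_M\le Md$. Since $V\ge d^2$, we obtain eventually
$$P_\theta(\mathcal A^c)\le C\exp\{-(1-\eta)(1-6\eta)^2I_M\}.$$

The estimator vanishes on $\mathcal A$, and $\|\delta^*\|\le\|T\|+1$. As $\psi=0$, Hölder's inequality and Lemma A.1 with $p=1/\eta$ give
$$r(\theta,\delta^*)\le C\,P_\theta(\mathcal A^c)^{1-\eta}.$$
Both claims follow, because $(1-\eta)^2(1-6\eta)^2\ge1-14\eta>1-\varepsilon$ and $I_M\to\infty$. ∎

### The remaining propositions

*Proof of Proposition 4.3.* The assumption implies $V\to\infty$. We have $\operatorname{var}(N)=4V$ and $EU\le C\sum v_i^2=o(V^2)$. Moreover,
$$\operatorname{var}(S)\le C\sum_i(\psi_i^2v_i+v_i^2)=o(V^2).$$
Hence $N/V\to1$ and $S/N\to1+K^2<s_0$ in probability, and $W\le1+o_P(1)$. Therefore $P_\theta(\mathcal A)\to1$.

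On $\mathcal A$ the loss equals $\|\psi\|^2$. In general $\|\delta^*-\psi\|\le\|T-\psi\|+2\|\psi\|+1$, so by Lemma A.1 the loss divided by $V$ is bounded in $L^2$. The contribution of $\mathcal A^c$ to the ratio thus tends to zero. ∎

*Proof of Proposition 4.4.* For part i, take the point $\theta'$ from the proof of Theorem 3.3, part i, with $\theta=0$. Then $\|\theta'\|^2=48M\sqrt m$, and Lemma 3.1 gives $P_{\theta'}(\mathcal F^c)\ge3/4$. By rotation invariance of $\mathcal F$, the same holds at every point of this norm.

We now use the standard random-sign mixture (Ingster and Suslina, 2003). Let the $2m$ coordinates be $\pm\alpha$ independently and with equal probabilities, where $\alpha^2=24M/\sqrt m$. The likelihood ratio of the mixture to $P_0$ has second moment
$$\cosh(\alpha^2)^{2m}\le e^{m\alpha^4}=e^{576M^2}.$$
The Cauchy–Schwarz inequality gives the claim.

For part ii, let all coordinates of $\theta'$ equal $x=\sqrt{12M}$, as in the proof of Proposition 3.2. If the threshold satisfies $c\ge x$, then Lemma 3.1 and a union bound give $3/4\le2me^{-(c-x)^2/2}$. So in every case
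$$c\le c_m:=x+\sqrt{2\log3m}.$$
A standard normal variable exceeds $c_m$ with probability
$$q\ge(2\pi)^{-1/2}e^{-(c_m+1)^2/2}\ge m^{-1}e^{-C\sqrt{\log3m}} .$$
Hence $P_0(\mathcal F^c)\ge1-e^{-2mq}\ge\min\{mq,1/2\}$, which proves the claim. ∎

*Proof of Proposition 5.1.* For part i, let $t=MV$. The quantity $J$ is the value of (2.1) under the restriction $\tau=0$. As in the proof of Lemma 2.2,
$$I_M\le J\le\min\{\sqrt t,\ t/(2h^2)\}\le Md .$$
Fix any $\eta\in(0,1)$ and put $\lambda=(1-\eta)J/t$. Then $2\lambda h^2\le1-\eta$ and $\lambda\le1/w$.

Given a feasible point of (2.1), let $u=\min\{t,(h+x)^2y^2\}$. If $u>0$, multiplying $y$ by $\sqrt{t/u}$ shows that
$$(x^2+y^2)/2\ge uJ/t\ge\lambda u .$$
The same inequality is trivial if $u=0$. By (A.1) with $\mu=\lambda h_i^2$,
$$\sum_ik(\tau_i)\ge\lambda(t-u)-\frac{\lambda^2}\eta\sum_ih_i^4=\lambda(t-u)-o(d).$$
Adding the two bounds gives $I_M\ge(1-\eta)J-o(d)$. Since $J\ge d/32$ and $\eta$ is arbitrary, $I_M\sim J$. The two sufficient conditions follow from $\sum h_i^4\le h^2\sum h_i^2$.

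At the point attaining $J$, we have $\sqrt t\le hy+xy\le h\sqrt{2J}+J$. If $h=o(V^{1/4})$, the first term on the right is $o(\sqrt t)$, so $J\sim\sqrt t$. If $h/V^{1/4}\to\infty$, the second term is $o(\sqrt t)$, so $J\sim t/(2h^2)$.

For part ii, note that $V\sim lh^2$. Take $x=y=0$, with $\tau_i=MV/(lh^2)$ on the $l$ nonzero coordinates and $\tau_i=0$ elsewhere. This gives $I_M\le(1+o(1))\,l\,k(M)$.

For the reverse inequality, let $\mu=k'(M)<1/2$. At the minimizer, $x^2\le2I_M=O(m)=o(h^2)$. So eventually $y^2/2\ge\mu(h+x)^2y^2/h^2$. By convexity, $k(\tau_i)\ge k(M)+\mu(\tau_i-M)$. Summing over the $l$ nonzero coordinates and using the constraint in (2.1),
$$I_M\ge l\{k(M)-\mu M\}+\mu MV/h^2\ge l\,k(M).\qquad∎$$
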